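# On the recovery of a Preisach operator from the crossover points of its loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loops of a Preisach operator with a sign-changing weighting function can intersect themselves. We study which patterns of crossovers can occur, and how much of the weighting function is fixed by the input values at which they occur. We solve both problems locally for analytic weighting functions with a simple zero on the diagonal of the Preisach plane, provided that the tangent to the zero curve there is not diagonal, horizontal or vertical. An analytic function of the two input extrema describes the crossovers of such an operator if and only if both of its partial derivatives are nonzero at that point and its restriction to the diagonal is a decreasing involution fixing that point. It then determines the weighting function up to exactly one odd analytic function of one variable. In contrast, every bounded weighting function on a bounded input range can be extended to any larger bounded range $[0,\ell]\supsetneq[0,1]$ so that the extension is determined by its crossovers, up to a constant factor, among all integrable weighting functions.

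## I. Introduction

The strain of a piezoelectric or magnetostrictive material, plotted against a periodic applied field, often traces a curve that crosses itself. Such butterfly loops have been modeled by passing a simple loop through a unimodal map [2], by Duhem operators [3], and by Preisach operators whose weighting function takes both signs [4]. For the last class, Vasquez-Beltran, Jayawardhana and Peletier [1] showed that the two branches of a loop meet exactly when the weighting function has zero integral over a certain rectangle. The weighting function therefore locates every crossover.

This paper addresses the converse question. Suppose that for every input cycle we record only the input values at which the branches meet. Which records are possible, and what do they reveal about the operator? These data need no calibrated output sensor, since an unknown injective sensor characteristic leaves them unchanged.

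To our knowledge, this question has not been studied. The characterizations of the Preisach operator in [5], [6] and the identification methods in [7], [8] all use the values of the output. Our question is closer to the inverse nodal problem of McLaughlin [9], in which a potential is recovered from the zeros of eigenfunctions. It leads to a two-variable relative of the Cauchy equation on a curve, studied by Sablik [10] and Paneah [11] among others. Paneah also connected such equations with integral geometry. In those equations the unknown is a function of one variable.

We first treat small loops around a nondegenerate sign change of an analytic weighting function (Definition 3.1). Let $\chi(a,b)$ be the crossover value of the loop with extrema $a$ and $b$. Its analytic continuation obeys the reciprocity law
$$\chi(v,v)=v'\quad\Longleftrightarrow\quad\chi(v',v')=v .$$
Proposition 3.7 shows that this is the only constraint apart from conditions on the first derivatives. It also shows that the analytic germs with these crossovers are parameterized by one odd function. One further curve of data then determines an analytic weighting function (Corollary 3.8). Subsequently, we construct operators whose crossovers leave only a scale factor undetermined, even among integrable weighting functions (Proposition 4.2).

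Two tools are borrowed from elsewhere. The use of an inner product on homogeneous polynomials follows Fischer's method for Goursat problems [12]. The compactness of composition operators on spaces of holomorphic functions is familiar from transfer operators [13].

Section II fixes the notation. Section III solves the local problem for butterfly operators, Section IV presents the operators that are determined by their crossovers, and Section V concludes.

## II. Preliminaries

**Notation.** All germs are taken at the origin, and real analytic germs are identified with their holomorphic extensions. The *leading term* of a nonzero germ is the first nonzero homogeneous part of its Taylor series, and its *order* is the degree of that part. We write $O(2)$ for terms of order at least two.

### A. The Preisach operator

Let $P=\{(\alpha,\beta)\mid\alpha>\beta\}$. The relay $\mathcal R_{\alpha,\beta}$ switches to $+1$ when its input exceeds $\alpha$, switches to $-1$ when its input falls below $\beta$, and otherwise keeps its state. Given initial states, the Preisach operator with weighting function $\mu$ is
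$$y(t)=\iint_P\mu(\alpha,\beta)\,\big(\mathcal R_{\alpha,\beta}u\big)(t)\,d\alpha\,d\beta .$$

### B. The crossover set

Let $u$ cycle monotonically between $a$ and $b$, and let $a<c<b$. After the first cycle, the relays whose states differ at the two passages through $c$ are those with $a<\beta<c<\alpha<b$. Hence the descending branch exceeds the ascending one at $c$ by $2W_\mu(a,c,b)$, where
$$W_\mu(a,c,b)=\int_a^c\!\int_c^b\mu(\alpha,\beta)\,d\alpha\,d\beta .$$
This is the computation behind [1, Lemma IV.3].

**Definition 2.1.** The *crossover set* of $\mu$ is $Z(\mu)=\{(a,c,b)\mid a<c<b,\ W_\mu(a,c,b)=0\}$. △

We call $H(\beta,\alpha)$ a *potential* of $\mu$ if $-\partial_\beta\partial_\alpha H=\mu(\alpha,\beta)$. Then
$$W_\mu(a,c,b)=H(a,b)-H(a,c)-H(c,b)+H(c,c).\tag{1}$$
For analytic germs we use (1) for all small complex $a,c,b$.

## III. Crossover Points of a Preisach Butterfly Operator

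We consider a point at which the boundary between the positive and negative domains of $\mu$ reaches the diagonal, and we place it at the origin.

**Definition 3.1.** A weighting function is *regular* if it extends analytically to a neighborhood of the origin and
$$\mu(\alpha,\beta)=\kappa(p\alpha+q\beta)+O(2),\qquad p+q=1,\quad \kappa pq\neq0 .$$
△

The boundary is decreasing at the origin if $pq>0$ and increasing if $pq<0$. Both cases are allowed.

**Lemma 3.2.** *Let $\mu$ be regular. There is a unique analytic germ $\chi$, vanishing at the origin, such that a small triple $a<c<b$ lies in $Z(\mu)$ if and only if $c=\chi(a,b)$. Moreover, $\chi=-qa-pb+O(2)$, and $\sigma(v):=\chi(v,v)$ satisfies $\sigma\circ\sigma=\mathrm{id}$.*

*Proof.* We have $W_\mu=(b-c)(c-a)\bar\mu$, where
$$\bar\mu(a,c,b)=\int_0^1\!\!\int_0^1\mu\big(c+\xi(b-c),\,c+\zeta(a-c)\big)\,d\xi\,d\zeta=\frac\kappa2(qa+c+pb)+O(2).$$
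The implicit function theorem gives $\chi$. Any ordered triple can be translated along $(1,1,1)$ onto the plane $qa+c+pb=0$. Thus the open set $\{a<\chi(a,b)<b\}$ accumulates at the origin, and uniqueness follows from the identity theorem.

Finally, $\bar\mu(v,v',v)=\bar\mu(v',v,v')$, because both are the mean of the extended $\mu$ over the same square. Hence $v'=\sigma(v)$ implies $v=\sigma(v')$. □

We call $\chi$ the *crossover function* of $\mu$. Since $\bar\mu$ changes sign at $c=\chi$, a small loop with $a<\chi<b$ consists of two subloops of opposite orientation. Note also that $\partial_a\chi+\partial_b\chi=-1$ at the origin. To first order, a bias added to the input moves the crossover by the same amount in the opposite direction, for every regular $\mu$.

**Definition 3.3.** A real analytic germ $\chi$ with $\chi(0,0)=0$ is *admissible* if both of its partial derivatives at the origin are nonzero and $\sigma(v)=\chi(v,v)$ is a decreasing involution. △

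Fix an admissible $\chi=-qa-pb+O(2)$. Since $\sigma'(0)=-1$, we have $p+q=1$. We seek all $H$ for which (1) vanishes on the surface $c=\chi(a,b)$.

Reversing the sign of the input replaces $\mu(\alpha,\beta)$ by $\mu(-\beta,-\alpha)$ and $\chi(a,b)$ by $-\chi(-b,-a)$. This exchanges $p$ and $q$, so we may assume $p>0$. We use one of the four pairs in (1) as a coordinate $w\in\mathbb C^2$ on the surface. The other three pairs become maps $M_i(w)$, as follows.

| | $q>0$ | $q<0$ |
|---|---|---|
| $w$ | $(a,b)$ | $(a,c)$ |
| $M_1;\ M_2;\ M_3$ | $(a,c);\ (c,b);\ (c,c)$ | $(a,b);\ (c,b);\ (c,c)$ |
| signs $\varepsilon_1,\varepsilon_2,\varepsilon_3$ | $1,\ 1,\ -1$ | $1,\ -1,\ 1$ |
| smooth curves $\Gamma_1;\ \Gamma_2;\ \Gamma_3$ | $c=b;\ c=a;\ a=b$ | $c=b;\ a=b;\ c=a$ |
| numbers $s_1,s_2$ | $q,\ p$ | $-q/p,\ 1/p$ |
| linear forms $x_1,x_2,x_3$ in $w$ | $a,\ b,\ qa+pb$ | $a,\ qa+pc,\ c$ |

Up to sign, the restriction of (1) to the surface is
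$$\mathcal LH=H-S_1H-S_2H-S_3H,\qquad S_iH:=\varepsilon_i\,H\circ M_i .$$
In both columns, $s_1,s_2>0$, $s_1+s_2=1$ and $x_3=s_1x_1+s_2x_2$. In the coordinates $(x_1,x_2)$, the linear parts of the $M_i$ are
$$A_1=(x_1,-x_3),\qquad A_2=\varepsilon_2(-x_3,x_2),\qquad A_3=\varepsilon_3(x_3,x_3).\tag{2}$$
Thus $x_i\circ A_i=\varepsilon_ix_i$, and the remaining eigenvalues of $A_1,A_2,A_3$ are $-s_2$, $-\varepsilon_2s_1$ and $0$, respectively.

Let $k$ be the index with $\varepsilon_k=-1$. The two forms $x_i$ with $i\ne k$ are the two components of $w$, and $M_i$ preserves $x_i$ exactly for these $i$.

The next lemma identifies three obstructions to solving $\mathcal LH=G$.

**Lemma 3.4.** *Near the origin, the iterates $M_i^{2m}$ converge uniformly and geometrically to a holomorphic retraction $R_i$ onto $\Gamma_i$. The operator $\Pi_iH:=\frac12(H+S_iH)\circ R_i$ is a projection, and*
$$\Pi_iS_i=S_i\Pi_i=\Pi_i,\qquad \Pi_i\mathcal L=0 .$$
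*Its range consists of the germs $\Phi(f_i)$, where $f_i:=\Pi_ix_i=x_i+O(2)$, and $\Phi$ is arbitrary for $i\ne k$ and odd for $i=k$. For $i\neq k$ we have $f_i=x_i$.*

*Proof.* For $i\neq k$, the map $M_i$ fixes $\Gamma_i$ pointwise and (1) vanishes there. The points of $\Gamma_k$ correspond to the triples $(v,\sigma(v),v)$. Since $\sigma$ is an involution, $M_k$ sends this point to the one corresponding to $(\sigma(v),v,\sigma(v))$, and (1) has the same value at both. Therefore, for every $i$,
$$M_i^2=\mathrm{id}\quad\text{and}\quad \mathcal LH+S_i\mathcal LH=0\qquad\text{on }\Gamma_i.\tag{3}$$

Choose coordinates with $\Gamma_i=\{\zeta=0\}$. Then $M_i^2(\xi,\zeta)=(\xi+\zeta h_1,\zeta h_2)$ with $h_1,h_2$ holomorphic, and $|h_2(0)|<1$ by (2). This gives the convergence. The limit commutes with $M_i$ and satisfies $M_i^2\circ R_i=R_i$. Together with (3), this yields the operator identities.

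We have $f_i=x_i+O(2)$ because $x_i\circ A_i=\varepsilon_ix_i$, and $f_i=x_i$ when $M_i$ preserves $x_i$. The tangent to $\Gamma_i$ is the $\varepsilon_i$-eigenline of $A_i$, so $f_i$ is a coordinate on $\Gamma_i$. Every element of the range factors through $R_i$, and hence has the form $\Phi(f_i)$. Since $f_i\circ M_i=\varepsilon_if_i$, such a germ is fixed by $\Pi_i$ exactly when $\varepsilon_i\Phi(\varepsilon_iv)=\Phi(v)$. □

Let $S_i^0$, $\Pi_i^0$ and $\mathcal L^0$ be the operators on homogeneous polynomials of degree $n\ge2$ obtained by replacing each $M_i$ by $A_i$. They describe how $S_i$, $\Pi_i$ and $\mathcal L$ act on the degree $n$ part of a germ of order at least $n$. Put
$$U_n=\operatorname{span}\{x_i^n\mid \varepsilon_i^{n+1}=1\}.$$
The three powers $x_i^n$ are linearly independent. Hence $\dim U_n$ is $3$ for odd $n$ and $2$ for even $n$. We show next that there is no further obstruction in any degree, for any slope of the boundary allowed by Definition 3.1.

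**Lemma 3.5.** *For each $n\geq2$ there is an inner product in which $\mathcal L^0$ is self-adjoint, and $\Pi_i^0$ is the orthogonal projection onto $x_i^n$ if $\varepsilon_i^{n+1}=1$ and is zero otherwise. Moreover, $\ker\mathcal L^0=U_n$.*

*Proof.* It suffices to work with real coefficients. On linear forms, set
$$\langle x_1,x_1\rangle=\frac{1+s_2}{s_1},\qquad\langle x_2,x_2\rangle=\frac{1+s_1}{s_2},\qquad\langle x_1,x_2\rangle=-1 .$$
This form is positive definite, since its diagonal entries exceed $1$. It satisfies $\langle x_1,x_3\rangle=\langle x_2,x_3\rangle=1$. By (2), $\langle x_1\circ A_i,x_2\rangle=\langle x_1,x_2\circ A_i\rangle$ for each $i$, so composition with each $A_i$ is self-adjoint.

Give the polynomials of degree $n$ the inner product of the $n$th symmetric tensor power, so that $\langle x^n,\tilde x^n\rangle=\langle x,\tilde x\rangle^n$ for linear forms. Then all $S_i^0$ are self-adjoint. The eigenvalues of $S_1^0$ and $S_2^0$ are
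$$(-s_2)^j\quad\text{and}\quad\varepsilon_2^{n+1}(-s_1)^j,\qquad 0\le j\le n,$$
with eigenvectors $x_1^n$ and $x_2^n$ for $j=0$. In the coordinates $(x_1,x_2)$, we also have $S_3^0H=\varepsilon_3^{n+1}H(1,1)\,x_3^n$. This identifies $\Pi_i^0=\lim_m\frac12(S_i^0)^{2m}(1+S_i^0)$. Taking adjoints in $\Pi_i^0\mathcal L^0=0$ gives $U_n\subset\ker\mathcal L^0$.

The space $K=\{H\in\ker\mathcal L^0\mid H(1,1)=0\}$ has codimension at most one in the kernel. It is annihilated by $T=S_1^0+S_2^0-1$. It remains to show that $\dim K\le2$ for odd $n$ and $\dim K\le1$ for even $n$.

Suppose first that $\varepsilon_2^{n+1}=1$, which includes all odd $n$. For nonzero $H$ orthogonal to $x_1^n$ and $x_2^n$,
$$\langle TH,H\rangle\le(s_1^2+s_2^2-1)\|H\|^2<0 .$$
Hence every subspace on which this quadratic form is nonnegative has dimension at most two. In particular, $\dim K\le2$. If $n$ is even, then $\langle Tx_1^n,x_1^n\rangle=\langle-x_3,x_1\rangle^n=1$. Thus $x_1^n\notin K$, the form is nonnegative on $K+\mathbb Rx_1^n$, and $\dim K\le1$.

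In the remaining case, $n$ is even and all eigenvalues of $S_2^0$ are at most $s_1$. For nonzero $H\perp x_1^n$ we obtain
$$\langle TH,H\rangle\le(s_2^2+s_1-1)\|H\|^2<0,$$
and again $\dim K\le1$. □

To pass from polynomials to convergent series, let $\mathcal O$ be the space of holomorphic germs of order at least two, and put
$$\mathcal U_i=\Pi_i\mathcal O,\qquad\mathcal Y=\{H\in\mathcal O\mid\Pi_1H=\Pi_2H=\Pi_3H=0\}.$$
By Lemma 3.4, $\mathcal L\mathcal O\subset\mathcal Y$.

**Lemma 3.6.** *We have $\mathcal O=\mathcal U_1\oplus\mathcal U_2\oplus\mathcal U_3\oplus\mathcal Y$. The map $\mathcal L:\mathcal Y\to\mathcal Y$ is bijective and preserves the order of each nonzero germ.*

*Proof.* (*Injectivity*) A germ of order $n$ in $\mathcal U_i$ has as its leading term a multiple of $x_i^n$ that lies in $U_n$. A germ of order $n$ in $\mathcal Y$ has its leading term in $U_n^\perp$. Comparing terms of lowest degree shows that the sum is direct.

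By Lemma 3.5, $\mathcal L^0$ is invertible on $U_n^\perp$, so $\mathcal L$ preserves orders on $\mathcal Y$. Furthermore, $\sum_i\Pi_i^0$ is invertible on $U_n$ and vanishes on $U_n^\perp$. Hence
$$\mathcal N:=\mathcal L+\Pi_1+\Pi_2+\Pi_3$$
is injective on $\mathcal O$.

(*An invariant domain*) Work in a small ball on which each pair $(f_i,f_j)$, $i\ne j$, is a coordinate system. Fix $\theta$ with $s_1^2+s_2^2<\theta<1$. For small $r>0$, put $r_1=r_2=r$ and $r_3=\theta r$. Let $D$ be the component containing the origin of
$$\{w\mid |f_j(w)|<r_j,\ j=1,2,3\}.$$
By (2), for $j\neq i$,
$$x_j\circ A_i=\begin{cases}\pm x_3,&j=1,2,\\ \pm(s_1^2x_1-s_2^2x_2),&j=3.\end{cases}$$
On $D$, it follows that $|f_j\circ M_i|$ is at most $\theta r+O(r^2)$ in the first case and at most $(s_1^2+s_2^2)r+O(r^2)$ in the second. For every sufficiently small $r$ there is therefore an $\eta>0$ such that, on $D$,
$$|f_i\circ M_i|=|f_i|,\qquad|f_j\circ M_i|\le r_j-\eta\quad(j\ne i).\tag{4}$$
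Consequently, $M_i(D)\subset D$. For $i\neq j$, all three inequalities hold with margin $\eta$ on $M_j(M_i(D))$, so this set is relatively compact in $D$.

Let $X$ be the Banach space of bounded holomorphic functions on $D$ whose germs lie in $\mathcal O$. The $S_i$ are bounded on $X$. By Montel's theorem, $S_iS_j$ is compact for $i\ne j$.

(*Convergence in norm*) Fix $i$ and $j\neq i$. For $w\in D$ and $m\ge1$, put $w_m=M_i^{2m}(w)$. By (4), there is an $\eta'>0$, independent of $w$ and $m$, such that the disc
$$\{f_i=f_i(w),\ |f_j-f_j(w_m)|<\eta'\}$$
lies in $D$. We have $f_i(R_iw)=f_i(w)$ and $|w_m-R_iw|\le C\rho^m$ with $\rho<1$. For large $m$, Cauchy's estimate on this disc gives
$$|H(w_m)-H(R_iw)|\le C'\rho^m\|H\|_X .$$
Thus $S_i^{2m}$ converges in operator norm to the projection $Q_iH=H\circ R_i$, which commutes with $S_i$.

On $\ker Q_i$, the operator $\Pi_i$ vanishes and $S_i$ has spectral radius less than one. On the range of $Q_i$, we have $S_i^2=1$ and $1-S_i+\Pi_i=(3-S_i)/2$. Hence $1-S_i+\Pi_i$ is invertible on $X$.

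(*Surjectivity*) For $i\ne j$, the operators
$$(S_i-\Pi_i)(S_j-\Pi_j)=(1-\Pi_i)S_iS_j(1-\Pi_j),\qquad \Pi_i\Pi_j=\Pi_iS_iS_j\Pi_j$$
are compact. Therefore $\mathcal N$ differs from the invertible operator $\prod_i(1-S_i+\Pi_i)$ by a compact one. Being injective, it is invertible on $X$ by the Fredholm alternative.

Likewise, the map
$$(g_1,g_2,g_3)\mapsto\big(\Pi_i(g_1+g_2+g_3)\big)_{i=1,2,3}$$
on $\Pi_1X\times\Pi_2X\times\Pi_3X$ is a compact perturbation of the identity. It is injective because the sum in the statement is direct, so it is onto.

Every $H\in\mathcal O$ belongs to $X$ for small $r$. Choosing $(g_1,g_2,g_3)$ with image $(\Pi_iH)_i$ gives $H-\sum_i g_i\in\mathcal Y$, which proves the decomposition. Finally, given $G\in\mathcal Y$, solve $\mathcal NH=G$. Then $\sum_i\Pi_iH=G-\mathcal LH\in\mathcal Y$, so every $\Pi_iH$ vanishes. Hence $H\in\mathcal Y$ and $\mathcal LH=G$. □

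We can now state the main result.

**Proposition 3.7.** *Let $\chi$ be a real analytic germ with $\chi(0,0)=0$.*

*(i) It is the crossover function of a regular weighting function if and only if it is admissible.*

*(ii) Suppose that $\chi=-qa-pb+O(2)$ is admissible. Let $\mathcal V$ be the space of real analytic germs $\nu$ such that $W_\nu(a,\chi(a,b),b)=0$ for all small $a,b$ with $a<\chi(a,b)<b$. There is a linear bijection $\phi\mapsto\nu_\phi$ from the odd real analytic germs of one variable onto $\mathcal V$ such that, for $\phi\neq0$, the germs $\nu_\phi$ and $\phi(p\alpha+q\beta)$ have the same leading term.*

*(iii) In this case, the regular germs with crossover function $\chi$ are exactly the $\nu_\phi$ with $\phi'(0)\ne0$.*

*Proof.* Necessity in (i) is Lemma 3.2. Let $\chi$ be admissible, with $p>0$ as before.

Every analytic germ $\nu$ has a potential $H\in\mathcal O$. It is unique up to a sum of functions of one component of $w$, that is, up to an element of $\bigoplus_{i\ne k}\mathcal U_i$. By Lemma 3.6, there is exactly one potential of the form $H=g+h$ with $g\in\mathcal U_k$ and $h\in\mathcal Y$.

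The set $\{a<\chi<b\}$ is open and accumulates at the origin, as in Lemma 3.2. By the identity theorem, $\nu\in\mathcal V$ if and only if $\mathcal LH=0$, which means
$$h=-(\mathcal L|_{\mathcal Y})^{-1}\mathcal Lg.\tag{5}$$
All the operators commute with conjugation of Taylor coefficients. Hence (5) defines a linear bijection from the real elements $g$ of $\mathcal U_k$ onto $\mathcal V$.

These elements are the germs $\Phi(f_k)$ with $\Phi$ real and odd and $\Phi'(0)=0$. They correspond bijectively to odd germs $\phi=-pq\,\Phi''$, and this defines $\nu_\phi$.

If $g$ has order $n$, its leading term lies in $U_n=\ker\mathcal L^0$. Thus $\mathcal Lg$ and $h$ have order greater than $n$, and $H$ has the same leading term as $\Phi(x_k)$. In both columns of the table, $x_k=p\alpha+q\beta$ at $w=(\beta,\alpha)$. Applying $-\partial_\beta\partial_\alpha$ proves (ii).

A regular germ with crossover function $\chi$ belongs to $\mathcal V$ and has order one, so $\phi'(0)\neq0$. Conversely, if $\phi'(0)\neq0$, then $\nu_\phi$ is regular. Its crossover function agrees with $\chi$ on $\{a<\chi<b\}$ near the origin, and hence as a germ. This proves (iii) and the sufficiency in (i). □

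The remaining freedom can be removed by measuring one curve.

**Corollary 3.8.** *Let $u_-<0<u_+$, and let $\mu,\nu$ be analytic near the triangle $\{u_-\le\beta\le\alpha\le u_+\}$. Assume that $\mu$ is regular and that all sufficiently small triples of $Z(\mu)$ belong to $Z(\nu)$. Then $\nu=\mu$ on the triangle under either of the following conditions:*

*(a) $\nu(v,v)=\mu(v,v)$ for all small $v$;*

*(b) $p\ne-1$, and for one loop with input minimum $0$ the ascending branches of the two operators agree up to a vertical shift.*

*Proof.* If $\nu-\mu$ is not identically zero, its germ is a nonzero element of $\mathcal V$. Its leading term is then a multiple of $(p\alpha+q\beta)^n$. This contradicts (a), since $p+q=1$.

The rise of the ascending branch from $0$ to $v$ is twice the integral of the weighting function over $\{0<\beta<\alpha<v\}$. We have
$$\iint_{0<\beta<\alpha<v}(p\alpha+q\beta)^n\,d\alpha\,d\beta=\frac{(1-p^{n+1})\,v^{n+2}}{q(n+1)(n+2)},$$
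which is nonzero when $p\ne\pm1$. This contradicts (b). □

When $p=-1$, reversing the input shows that a descending branch starting at $0$ can be used instead.

**Example 3.9.** Let $\chi=-qa-pb$ be admissible. The rectangle of integration is centered on the line $p\alpha+q\beta=0$, so $\phi(p\alpha+q\beta)\in\mathcal V$ for every odd analytic $\phi$. There are no other elements: by scaling, each homogeneous part of an element of $\mathcal V$ again lies in $\mathcal V$, and Proposition 3.7(ii) applies to it.

The function $\chi=-(a+b)/(2+a+b)$ is also the crossover function of a regular weighting function, because $-v/(1+v)$ is an involution. The function $\chi=-(a+b)/2+ab$ is not, because $\sigma(\sigma(v))=v-2v^3+v^4$.

**Example 3.10.** Neither $pq\neq0$ nor analyticity can be dropped from the description of $\mathcal V$. For $\mu=\alpha$ we have $\chi=-b$. Every $\phi(\alpha)\psi(\beta)$ with $\phi$ odd and $\psi$ arbitrary has these crossovers.

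For $\mu=\alpha+\beta$ we have $\chi=-(a+b)/2$. If $(a,c,b)\in Z(\mu)$, the pairs $(a,c)$, $(a,b)$ and $(c,b)$ lie, respectively, in the disjoint sectors
$$\{\beta+3\alpha<0\},\qquad\{3\beta+\alpha<0<\beta+3\alpha\},\qquad\{3\beta+\alpha>0\}$$
of the half-plane $\{(\beta,\alpha)\mid\beta<\alpha\}$. Take any $G\in C^\infty(\mathbb R^2)$ that vanishes outside the first sector, and put
$$H(\beta,\alpha)=G(\beta,\alpha)+G\big(\beta,-(\alpha+\beta)/2\big).$$
The second term vanishes outside the second sector. On $Z(\mu)$, the expression (1) therefore equals $G(a,c)-G(a,c)=0$. Thus smooth weighting functions retain a free function of two variables, which neither condition of Corollary 3.8 detects.

## IV. Preisach Operators Determined by Their Crossover Points

In the previous section each small loop had at most one crossover, and a free function remained. We show now that a richer crossover set can remove all freedom except scale, without any smoothness assumption.

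For an antisymmetric function $F$ of two points, write
$$\delta F(x,y,z)=F(x,y)+F(y,z)+F(z,x).$$
This expression is alternating. It does not change when $h(y)-h(x)$ is added to $F$, and in particular when $F(x,y)$ is replaced by $\delta F(o,x,y)$ for a fixed point $o$.

On $\mathbb R^3\times\mathbb R^3$, consider the antisymmetric bilinear form
$$\omega\big((\xi,\zeta),(\xi',\zeta')\big)=\xi\cdot\zeta'-\xi'\cdot\zeta .$$
Let $C$ be the union of the twelve edges of the cube $[-1,1]^3$, and identify $\xi\in C$ with $(\xi,0)$. Let $e_i$ be the standard basis, with indices modulo $3$, and put
$$v_i=e_{i+1}-e_{i-1}\in C,\qquad[i,t]=(v_i,te_i),\quad|t|\le1 .$$
Let $\mathcal G$ be the connected graph formed by $C$ and these three segments. The form $\omega$ vanishes on pairs in $C$ and on pairs in the same segment. Its other values are given by
$$\omega(\xi,[i,t])=\xi_it,\qquad\omega([i,s],[i+1,t])=s+t .$$

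**Lemma 4.1.** *Let $F$ be continuous and antisymmetric on $\mathcal G\times\mathcal G$. If $\delta F$ vanishes wherever $\delta\omega$ does, then $\delta F=\lambda\,\delta\omega$ for a constant $\lambda$.*

*Proof.* Since $\delta F=0$ on $C^3$, replacing $F(x,y)$ by $\delta F(o,x,y)$ with $o\in C$ makes $F$ vanish on $C\times C$. Next subtract $h(y)-h(x)$, where $h=0$ on $C$ and $h([i,t])=F(v_i,[i,t])$. This also gives $F(v_i,[i,t])=0$. The form $\omega$ satisfies both normalizations.

The triples $(v_i,[i,s],[i,t])$ show that $F$ vanishes on pairs in the same segment. The triples $(\xi,\xi',[i,t])$ with $\xi_i=\xi_i'$ show that
$$F(\xi,[i,t])=g_i(\xi_i,t),\qquad g_i(0,t)=g_i(\xi_i,0)=0,$$
for some functions $g_i$. For $j=i+1$ we have
$$\delta\omega(\xi,[i,s],[j,t])=(1+\xi_i)s+(1-\xi_j)t.\tag{6}$$
Taking $\xi_i=-1$ and $\xi_j=1$, we obtain
$$F([i,s],[j,t])=g_j(1,t)-g_i(-1,s).\tag{7}$$

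Put $\psi_i(t)=g_i(1,t)-g_i(-1,t)$. On the triple $([1,t_1],[2,t_2],[3,t_3])$, we have $\delta\omega=2\sum_i t_i$, while $\delta F=\sum_i\psi_i(t_i)$ by (7). Thus $\sum_i\psi_i(t_i)=0$ whenever $\sum_i t_i=0$. Setting one variable equal to zero shows that the $\psi_i$ are one and the same odd function $\psi$. It is continuous and satisfies $\psi(s+t)=\psi(s)+\psi(t)$ for $|s|,|t|,|s+t|\le1$. Hence $\psi(t)=2\lambda t$. After subtracting $\lambda\omega$ from $F$, we may assume $\psi=0$.

Given $z,s\in[-1,1]$, choose $\xi\in C$ with $\xi_i=z$ and $\xi_j=-1$, and put $t=-(1+z)s/2$. Then (6) vanishes, and (7) gives
$$0=g_i(z,s)-g_i(-1,s)+\psi(t).$$
So $g_i$ does not depend on its first argument, and therefore $g_i=0$. By (7), $F=0$. □

Write $P_\ell=\{(\alpha,\beta)\mid 0<\beta<\alpha<\ell\}$. Crossover sets of weighting functions on $P_\ell$ are taken over cycles in $[0,\ell]$.

**Proposition 4.2.** *Let $\ell>1$. Every bounded measurable weighting function $\mu_0$ on $P_1$ has an extension $\mu$ to $P_\ell$, piecewise constant outside $P_1$, such that*
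$$\nu\in L^1(P_\ell),\quad Z(\mu)\subset Z(\nu)\quad\Longrightarrow\quad\nu=\lambda\mu\ \text{ a.e. for some }\lambda\in\mathbb R .$$
*The added part depends only on $\ell$ and on an upper bound for $|\mu_0|$.*

*Proof.* Extend $\mu_0$ by zero, and fix $N>0$ with $|\mu_0|\le N$. Choose a continuous piecewise affine path $\gamma:[0,\ell]\to\mathcal G$ such that
$$\gamma(x)=(2x-1,1,1)\in C\quad(0\le x\le1),\qquad\gamma([1,\ell])=\mathcal G .$$
Define
$$\mu(\alpha,\beta)=\mu_0(\alpha,\beta)-N\,\omega\big(\gamma'(\beta),\gamma'(\alpha)\big).$$
The added term is piecewise constant, and it vanishes on $P_1$ by antisymmetry.

For integrable $\nu$, let $E_\nu(a,b)=\iint_{a<\beta<\alpha<b}\nu$ for $a\le b$, extended antisymmetrically. This is the Everett function of $\nu$. It is continuous, and $\delta E_\nu(a,c,b)=-W_\nu(a,c,b)$ for ordered triples. The hypothesis therefore says that $\delta E_\nu$ vanishes wherever $\delta E_\mu$ does. By (1),
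$$\delta E_\mu(x,y,z)=\delta E_{\mu_0}(x,y,z)+N\,\delta\omega\big(\gamma(x),\gamma(y),\gamma(z)\big).\tag{8}$$
The first term on the right is zero when at least two of the arguments lie in $[1,\ell]$.

Put $F(x,y)=\delta E_\nu(1,x,y)$, so that $\delta F=\delta E_\nu$. Let $x\in[0,\ell]$ and $x'\in[1,\ell]$ satisfy $\gamma(x)=\gamma(x')$. By (8), $\delta F(x,x',y)=0$ for all $y\in[1,\ell]$. The choice $y=1$ gives $F(x,x')=0$, and hence
$$F(x,y)=F(x',y)\qquad(y\in[1,\ell]).\tag{9}$$
Thus $F$ restricted to $[1,\ell]^2$ descends to a function on $\mathcal G\times\mathcal G$, which is continuous by compactness. Lemma 4.1 shows that $\delta E_\nu=\lambda\,\delta E_\mu$ on $[1,\ell]^3$ for some $\lambda$.

Replace $\nu$ by $\nu-\lambda\mu$. Then $F=0$ on $[1,\ell]^2$, and by (9) also on $[0,\ell]\times[1,\ell]$.

It remains to treat $0\le a<c<1$. If $b\in[1,\ell]$ is a point at which $\gamma(b)=(v_1,te_1)$, then (8) gives
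$$\delta E_\mu(a,c,b)=2N(c-a)t-\int_a^c\!\int_c^1\mu_0\,d\alpha\,d\beta .$$
The integral has modulus at most $N(c-a)$, so this expression vanishes for some $|t|\le\frac12$. For the corresponding $b$ we get $0=\delta F(a,c,b)=F(a,c)$.

Hence $F=0$ everywhere and $W_\nu\equiv0$. The integral of $\nu$ over any coordinate rectangle in $P_\ell$ is an alternating sum of four values of $W_\nu$. It follows that $\nu=0$ almost everywhere. □

We remark that the proof also uses intervals on which the two branches of a loop coincide, which count as crossovers both here and in [1]. We do not claim that the conclusion survives a perturbation of the added part.

## V. Conclusion

For small loops of a regular analytic weighting function, we have characterized the possible crossover functions by an involution condition, and we have shown that they leave exactly one odd analytic function undetermined. We have also shown that any bounded weighting function on $[0,1]$ is part of an operator that its crossovers determine up to scale. Both results concern exact data. Their stability under noise, and the least number of subloops needed for determination up to scale, remain open.

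## References

[1] M. A. Vasquez-Beltran, B. Jayawardhana and R. Peletier, "On the characterization of butterfly and multi-loop hysteresis behavior," arXiv:2012.03605, 2020.

[2] B. Drinčić, X. Tan and D. S. Bernstein, "Why are some hysteresis loops shaped like a butterfly?" *Automatica*, vol. 47, 2011.

[3] M. A. Vasquez-Beltran, B. Jayawardhana and R. Peletier, "Modeling and analysis of Duhem hysteresis operators with butterfly loops," arXiv:2107.10101, 2021.

[4] B. Jayawardhana et al., "Modeling and analysis of butterfly loops via Preisach operators and its application in a piezoelectric material," *Proc. IEEE Conf. Decision and Control*, 2018.

[5] I. D. Mayergoyz, "Mathematical models of hysteresis," *Phys. Rev. Lett.*, vol. 56, pp. 1518–1521, 1986.

[6] M. Brokate, "On a characterization of the Preisach model for hysteresis," *Rend. Sem. Mat. Univ. Padova*, vol. 83, pp. 153–163, 1990.

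[7] K.-H. Hoffmann, J. Sprekels and A. Visintin, "Identification of hysteresis loops," *J. Comput. Phys.*, vol. 78, pp. 215–230, 1988.

[8] R. V. Iyer and M. E. Shirley, "Hysteresis parameter identification with limited experimental data," *IEEE Trans. Magn.*, vol. 40, 2004.

[9] J. R. McLaughlin, "Inverse spectral theory using nodal points as data—a uniqueness result," *J. Differential Equations*, vol. 73, 1988.

[10] M. Sablik, "Some remarks on Cauchy equation on a curve," *Demonstratio Math.*, vol. 23, pp. 477–490, 1990.

[11] B. Paneah, "On the general theory of the Cauchy type functional equations with applications in analysis," Preprint 2005/24, Universität Potsdam, 2005.

[12] H. S. Shapiro, "An algebraic theorem of E. Fischer, and the holomorphic Goursat problem," *Bull. London Math. Soc.*, vol. 21, 1989.

[13] D. Ruelle, "Zeta-functions for expanding maps and Anosov flows," *Invent. Math.*, vol. 34, 1976.
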